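# Data variability in neural network Bayesian inference: the learning curve at every polynomial sample size

Claude

*Autonomous unpublished manuscript*

**Abstract.** An infinitely wide Bayesian neural network predicts by Gaussian process regression with a random kernel matrix. For a two-class task in dimension $N$, Lindner, Dahmen, Krämer and Helias computed the data-averaged prediction to first order in the variability of this matrix. As the number $D$ of samples grows, their formula saturates at a distance of order $1/N$ from the label. We solve the problem without expanding in the variability. For every $k\ge1$ and $N^{k-1/2}\le D\le N^{k+1/2}$, we prove that the distance equals $\Psi_k(D/N^k)/D$, with an explicit function $\Psi_k$ and an error $O(N^{-1/4+\epsilon}/D)$. The theorem covers erf and tanh networks of any depth and deep ReLU networks. The perturbative saturation value is the initial slope of $\Psi_1$ and does not bound the performance: the true infinite-data limit is exponentially small in $N$. We also prove that the standard spectral formula for learning curves gives the wrong leading coefficient.

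## I. Introduction

Infinitely wide networks are among the few deep architectures whose generalization can be calculated. Their Bayesian posterior is a Gaussian process [2], so what remains is an average over training sets. Statistical physics offers two approximations to this average. One uses the spectrum of the kernel and a single renormalized ridge [4, 5]. The other, due to Malzahn and Opper [6], lets the effective noise depend on the input.

The spectral approach has been proved for the test error in many settings. These include isotropic data at polynomial sample sizes [7, 8], features satisfying concentration conditions [9], and centered Gaussian data with power-law covariance [10]. Mixtures have been analyzed with a sample size proportional to the dimension [11, 12].

Lindner et al. [1] start from the statistics of the data. They treat the kernel matrix as a block matrix with correlated Gaussian disorder and obtain the mean prediction diagrammatically, to first order in the disorder. The dependence of the remainder on the sample size is not controlled. This matters because they interpret the infinite-data limit of their formula as a limit on performance.

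In this work we determine the same observable, on the same synthetic task, at all polynomial sample sizes. Section II describes the model and the earlier result. Section III states the theorem and applies it, and Section IV discusses its scope. The proofs are in the appendices.

## II. Setup

### A. Wide networks and their kernels

Consider inputs $x\in\{\pm1\}^N$ and an infinitely wide, fully connected network with Gaussian priors. Its kernel is $f(x\cdot x'/N)$, where
$$f(t)=\sum_{n\ge0}f_nt^n,\qquad f_n\ge0,\qquad f(1)<\infty .$$
Depth, activation function and prior variances enter only through $f$ [3]. Given samples $(x_\mu,y_\mu)_{\mu\le D}$ and a fixed regularization noise of variance $\lambda>0$, the posterior mean is
$$\hat y(x_*)=\sum_{\mu,\nu}f(x_*\cdot x_\mu/N)\,\big[(\mathbf K+\lambda)^{-1}\big]_{\mu\nu}\,y_\nu,\qquad \mathbf K_{\mu\nu}=f(x_\mu\cdot x_\nu/N).$$
Write $f_-$ and $f_+$ for the odd and even parts of $f$.

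**Assumption (A).** $f_-$ is not a polynomial, and $f_+$ is either zero or not a polynomial.

This holds at any depth for an odd non-polynomial activation without biases, which is the non-linear case evaluated in [1] for this task. It also holds for ReLU networks with at least two hidden layers. No smoothness of $f$ at $\pm1$ is required.

### B. Our contribution

The main result of [1] is the first term of an expansion that is not uniform in $D$. We replace it by a formula with a proved error bound at every scale $D\sim N^k$.

The general results cited above do not give this formula. The class means have norm of order $\sqrt N$, and the observable is only of order $1/D$. It is an off-diagonal matrix element of a resolvent, between vectors whose diagonal elements have sizes $1/D$ and $1$. Even a resolvent equivalent with relative error $D^{-1/2}$, the rate obtained in [9] for concentrated features, leaves an error as large as the observable. Proposition 4 shows that the spectral formula is in fact wrong at this order.

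### C. The synthetic data set

In the task of [1], pixels are independent. Each agrees with a fixed template with probability $p$, and the two classes have opposite templates. After a fixed change of pixel signs, which preserves all overlaps, a sample is
$$x=yz,\qquad y\text{ uniform on }\{\pm1\},\qquad z_1,\dots,z_N\in\{\pm1\}\text{ i.i.d. with mean } m=|2p-1| ,$$
with $z$ independent of $y$. We assume $0<m<1$ and put
$$u=m^2,\qquad a=f(1)+\lambda,\qquad b=f(u).$$

The observable is the *deficit*
$$\Delta_D=1-\mathbb E\big[y_*\,\hat y(x_*)\big],$$
averaged over the training set and an independent test sample. The mean prediction on class $y$ is $y(1-\Delta_D)$. For odd $f$ the labels drop out of $\Delta_D$ (Appendix A), so any fixed split between the classes gives the same value.

For odd $f$, the zeroth-order deficit in [1] is $(a-b)/(a-b+bD)$. The first-order correction involves the variance $f'(u)^2(1-u^2)/N$ of a kernel entry and the covariance $f'(u)^2u(1-u)/N$ of two entries in one row. As $D\to\infty$, the corrected deficit tends to
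$$\Delta^{\rm pert}=\frac{(1-u)f'(u)^2}{N}\left[\frac{3u-1}{b(a-b)}+\frac{u}{b^2}\right].\tag{1}$$

## III. Results

### A. Non-perturbative description of the mean prediction

#### 1. An effective inference problem

Fix $k\ge1$. For $0\le\ell\le k$, $0\le i,j\le k-\ell$ and $\tau\ge0$, define
$$\mathbf b^\pm_\ell(t)_j=t^jf_\pm^{(\ell+j)}(mt),\qquad (\mathbf W^\pm_\ell)_{ij}=\partial_t^i\partial_{t'}^jf_\pm^{(\ell)}(tt')\Big|_{t=t'=m},$$
$$\mathbf A^\pm_\ell(\tau)=\mathbf W_\ell^\pm+\tau\,(k-\ell)!\;\mathbf e_{k-\ell}\mathbf e_{k-\ell}^{\top},$$
where $\mathbf e_0,\mathbf e_1,\dots$ are the coordinate vectors. If $f_+=0$, all terms labelled $+$ are omitted.

The matrices $\mathbf W^\pm_\ell$ are positive definite. Indeed, by (A) each is a positive combination of infinitely many matrices $\mathbf v_n\mathbf v_n^\top$, with $(\mathbf v_n)_j=\partial_m^jm^n$. Any $k-\ell+1$ of the vectors $\mathbf v_n$ are independent, by the Vandermonde determinant.

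Set
$$V(t;\tau)=a-\sum_\pm\sum_{\ell=0}^k\frac{(1-t^2)^\ell}{\ell!}\;\mathbf b_\ell^\pm(t)^\top\mathbf A_\ell^\pm(\tau)^{-1}\mathbf b_\ell^\pm(t).\tag{2}$$
Each quadratic form is the explained variance of a one-dimensional Gaussian process with kernel $f_\pm^{(\ell)}(tt')$. The derivatives of this process at $m$ are observed exactly below order $k-\ell$, and with noise at order $k-\ell$. Conditioning on derivatives and Wronskian matrices of this kind also occur in [13, 14].

For $\ell<k$ we have $\mathbf b^\pm_\ell(m)=\mathbf A_\ell^\pm\mathbf e_0$. Hence
$$V(m;\tau)=\lambda_k+\frac{(1-u)^k}{k!}\sum_\pm\frac{\tau f_\pm^{(k)}(u)}{\tau+f_\pm^{(k)}(u)},\qquad \lambda_k=a-\sum_{\ell\le k}\frac{(1-u)^\ell f^{(\ell)}(u)}{\ell!}\ge\lambda .\tag{3}$$
The ratio $V(m;\tau)/\tau$ decreases from $\infty$ to $0$. For each $\alpha>0$ there is therefore a unique $\tau>0$ with
$$\alpha(1-u)^k\,\tau=V(m;\tau).\tag{4}$$
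With this $\tau$, define
$$\Psi_k(\alpha)=\sum_{j=0}^k\beta_j\,\partial_t^jV(t;\tau)\Big|_{t=m},\qquad \boldsymbol\beta=\mathbf A_0^-(\tau)^{-1}\mathbf e_0 .\tag{5}$$

#### 2. Main result

**Theorem 1.** Assume (A). For every $k\ge1$ and $\epsilon>0$ there is a constant $C=C(f,p,\lambda,k,\epsilon)$ such that, whenever $N^{k-1/2}\le D\le N^{k+1/2}$,
$$\big|D\,\Delta_D-\Psi_k(D/N^k)\big|\le C\,N^{-1/4+\epsilon}.$$
Moreover, for test patterns with any pixel mean $t\in[-1,1]$, the averaged predictive variance (including $\lambda$) is within $CN^{-1/4+\epsilon}$ of $V(t;\tau)$, where $\tau$ solves (4) with $\alpha=D/N^k$.

As $\alpha\to\infty$ we have $\tau\to0$. As $\alpha\to0$ we have $\tau\to\infty$, which removes the last row and column from each $\mathbf A_\ell^\pm$. Thus $\Psi_k$ extends continuously to $[0,\infty]$, and
$$\Psi_k(\infty)=\Psi_{k+1}(0).$$
The product $D\Delta_D$ is asymptotically constant between consecutive powers of $N$ and follows the curve $\Psi_k$ at $D\sim N^k$.

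#### 3. Origin of the formula

Let $r$ be the residual and $S$ the predictive variance at a test point. A leave-one-out identity determines $w=\mathbb E[r/S]$, and
$$\mathbb E r=(\mathbb ES)\,w+\mathrm{Cov}(S,r/S).$$
Dropping the covariance gives an equation of the Malzahn–Opper type [6]. At order $1/D$, the function $w$ acts on $\mathbb ES$ as the differential operator $D^{-1}\sum_j\beta_j\partial_t^j$, which produces (5).

The covariance is the main difficulty, because the Cauchy–Schwarz bound on it is as large as the answer. We show that its average is smaller by a factor $N^{-1/4+\epsilon}$. The proof bounds pointwise products of posterior covariances by an explicit product kernel.

### B. Applications to linear, non-linear and deep kernels

#### 1. Small and proportional sample sizes

For odd $f$, the range $D\le N^{1/2}$ is covered by an elementary estimate, with the same error $N^{-1/4}$ in $D\Delta_D$.

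**Proposition 2.** For every odd $f\neq0$ and all $D,N\geq 1$,
$$\Big|\Delta_D-\frac{a-b}{a-b+bD}\Big|\le C\,\frac{\sqrt D}{N}.$$

Now let $f$ be odd and satisfy (A). Write $f'$ and $f''$ for its derivatives at $u$. For $k=1$, equation (2) gives
$$s_*:=V(m;\tau)=a-b-\frac{(1-u)f'^2}{f'+\tau},\qquad \partial_tV(m;\tau)=-2mf'\,\frac{\tau+(1-u)f''}{\tau+f'} .$$
With $\tau$ fixed by $\alpha(1-u)\tau=s_*$, we obtain
$$\Psi_1(\alpha)=\frac{s_*\,(f'+uf''+\tau)+2uf'^2\,\dfrac{\tau+(1-u)f''}{\tau+f'}}{b\,(f'+uf''+\tau)-uf'^2}>0.\tag{6}$$
For small $\alpha$ we have $1/\tau=\alpha(1-u)/(a-b)+O(\alpha^2)$, and (6) becomes
$$\Psi_1(\alpha)=\frac{a-b}{b}+\alpha\,N\Delta^{\rm pert}+O(\alpha^2).$$
The constant (1) of [1] is therefore exactly the initial slope of $\Psi_1$. It does not describe larger samples. Since every $\Psi_k$ is bounded, $\Delta_D=O(1/D)$, which is much smaller than $1/N$ at all polynomial sizes $D\gg N$.

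As an example, one hidden erf layer with unit prior variances has $f(t)=\frac2\pi\arcsin(2t/3)$. For $\lambda=1$ and $p=0.8$, equation (6) gives $\Psi_1(0)\approx8.5$ and $\Psi_1(\infty)\approx178$. While $D\Delta_D$ climbs between such different values, $\Delta_D$ can look flat.

#### 2. Infinitely many samples

**Proposition 3.** Fix $N$. If $f_-$ is not a polynomial, then
$$\lim_{D\to\infty}\Delta_D=1-\mathbb E\tanh\Big(\operatorname{artanh}(m)\sum_iz_i\Big)\le(1-u)^{N/2}.$$
If $f(t)=f_1t$ with $f_1>0$, then $\lim_{D\to\infty}\Delta_D=(1-u)/(1-u+Nu)$.

Linear networks thus do have a floor of order $1/N$. For them, (1) equals
$$\frac{1-u}{Nu}\cdot\frac{2uf_1+\lambda}{(1-u)f_1+\lambda},$$
which matches the true floor at leading order only if $u=1/3$. The value $p=0.8$ used in several experiments of [1] gives $u=0.36$, close to this coincidence.

#### 3. Comparison with the spectral theory

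Let $\mathcal K$ be the integral operator of the kernel under the data distribution. The spectral theory [4, 5] predicts
$$\Delta^{\rm sp}_D=\big\langle y,(1+D\mathcal K/\xi)^{-1}y\big\rangle,\qquad \xi=\lambda+\operatorname{Tr}\mathcal K(1+D\mathcal K/\xi)^{-1},\quad \xi>0 .$$

**Proposition 4.** In the setting of Theorem 1, $D\Delta_D^{\rm sp}=\beta_0V(m;\tau)+O(N^{-1/4+\epsilon})$.

The spectral theory keeps only the term $j=0$ of (5). For odd $f$ and $k=1$, it misses the second term in the numerator of (6). That term is strictly positive, so $\Delta^{\rm sp}_D/\Delta_D$ has a limit below one whenever $D/N\to\alpha\in(0,\infty)$.

## IV. Discussion

For non-linear networks on this task, data variability does not impose a floor of order $1/N$ on the deficit. It changes the coefficient of $1/D$ at each integer power of the dimension. The perturbative theory of [1] captures the onset of the first change, including a contribution that the spectral theory misses. That contribution comes from the dependence of the predictive variance on the class coordinate $\sum_iz_i/N$, although this coordinate fluctuates only by $N^{-1/2}$.

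Failures of the spectral prediction were known for low-dimensional data [15]. The one found here occurs in high dimension. It concerns the mean prediction and does not contradict the results on the test error in [7–10].

Several questions remain open. Theorem 1 does not cover polynomial kernels, finite superpolynomial $D$, or correlated pixels as in MNIST. Its constant is not explicit. We have also not determined the sign of $\Psi_k$ in general, so the error bound is a relative one only where $\Psi_k$ is bounded away from zero.

## Appendices

### A. Conventions and reduction to a polynomial kernel

In Appendices A–E, $k$ is fixed, $N$ is large, $N^{k-1/2}\le D\le N^{k+1/2}$ and $\alpha=D/N^k$. We write $X\prec Y$, or $X=O_\prec(Y)$, if $|X|\le C_\epsilon N^\epsilon Y$ for every $\epsilon>0$, uniformly in $D$. *Negligible* means $O(N^{-B})$ for every $B$. We repeatedly use
$$D^{-1/2}\le N^{-1/4},\qquad D^{1/2}N^{-(k+1)/2}\le N^{-1/4}.$$

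**Removing the labels.** Put $\omega=(z,y)$ and
$$K(\omega,\omega')=yy'f(x\cdot x'/N)=f_-(z\cdot z'/N)+yy'f_+(z\cdot z'/N).$$
Then $y_*\hat y(x_*)$ is the ridge fit of the constant labels $1$ with kernel $K$. Call its residual $r$, so that $\Delta_D=\mathbb E\langle1,r\rangle$.

From now on $\mathbb E$ averages over the training set. The symbols $\langle\cdot,\cdot\rangle$ and $|\cdot|_q$ refer to the law of the test point, while $\|\cdot\|_q$ averages over the training set and all test points. We identify kernels with their integral operators, writing $\mathcal K$ for that of $K$. The order $\preceq$ is the positive semidefinite order, and $\circ$ is the pointwise product of kernels.

**Truncation.** Let $L=\lceil\ln^2N\rceil$. Delete the terms $n>L$ from $f$ and add $\sum_{n>L}f_n$ to $\lambda$. This preserves $a$ and the diagonal of $\mathbf K+\lambda$.

By Hoeffding's inequality, all normalized overlaps of distinct samples, including the test sample, have modulus at most $(1+m)/2$ outside an event of negligible probability. In that case all other kernel entries change negligibly. The inverse matrices have norm at most $1/\lambda$, and the predictions are always polynomially bounded. Thus $\Delta_D$ and the averaged variance change negligibly. So do $V$ and any fixed number of its $t$-derivatives, uniformly in $\tau$ and $|t|\le1$. We use the truncated model through Appendix E.

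**Feature space.** Write $z_J=\prod_{i\in J}z_i$. The power $(z\cdot z'/N)^n$ is the average of $z_Jz'_J$, where $J$ is the set of pixels hit an odd number of times in $n$ uniform draws. Here $|J|\le n$ has the parity of $n$, and $|J|=n$ except with probability at most $n^2/N$. Therefore
$$K(\omega,\omega')=\sum_{|J|\le L}\hat p_J\,(yy')^{|J|+1}z_Jz_J',\qquad \hat p_J=p_{|J|}\Big/\binom N{|J|},$$
where $p_n\ge0$, $\sum_np_n=f(1)$ and $\sum_n|p_n-f_n|\prec1/N$.

The reproducing kernel Hilbert space $H$ consists of the functions $F=\sum_JF_J\,y^{|J|+1}z_J$, with $\|F\|_H^2=\sum_JF_J^2/\hat p_J$. Let $\phi(\omega)=K(\cdot,\omega)$, so that $\|\phi\|_H^2=f(1)$. Let $E_t$ denote the average over $\omega$ with pixel mean $t$. Put $\Sigma_t=E_t[\phi\otimes\phi]$ and $\Sigma=\Sigma_m$.

**Orthogonal polynomials.** Put $\chi_i=(z_i-m)/\sqrt{1-u}$. Let $P_j$ project onto the span of $\chi_I$ and $y\chi_I$ with $|I|=j$. Hypercontractivity [16] gives $|P_j\psi|_q\le C_q^{j+1}|P_j\psi|_2$ for $q\ge2$.

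The functions $h_j=\binom Nj^{-1/2}\sum_{|I|=j}\chi_I$ form an orthonormal basis of the permutation-symmetric functions of $z$. With $\tilde\psi(t)=E_t\psi$, the identity $E_t\chi_I=((t-m)/\sqrt{1-u})^{|I|}$ gives
$$\langle h_j,\psi\rangle=\rho_j\,\tilde\psi^{(j)}(m),\qquad \rho_j^2=\frac{(1-u)^j}{j!^2\binom Nj}.\tag{A1}$$

**Posterior.** For a training set, define
$$M=\Big(1+\lambda^{-1}\sum_\mu\phi(\omega_\mu)\otimes\phi(\omega_\mu)\Big)^{-1},\qquad \Gamma(\omega,\omega')=\langle\phi(\omega),M\phi(\omega')\rangle_H,$$
and $S(\omega)=\lambda+\Gamma(\omega,\omega)\in[\lambda,a]$. By the Sherman–Morrison formula, adding a sample $\omega'$ changes $M$, $S(\omega)$ and $r(\omega)$ by
$$-\frac{M\phi(\omega')\otimes M\phi(\omega')}{S(\omega')},\qquad-\frac{\Gamma(\omega,\omega')^2}{S(\omega')},\qquad-\frac{\Gamma(\omega,\omega')\,r(\omega')}{S(\omega')},\tag{A2}$$
respectively. If a superscript $(\mu)$ denotes omission of sample $\mu$, then
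$$1-r=\sum_\mu K(\cdot,\omega_\mu)\,\frac{r^{(\mu)}(\omega_\mu)}{S^{(\mu)}(\omega_\mu)}.\tag{A3}$$

The model is invariant under pixel permutations and under flipping all $y$'s. Hence the training averages of $S$, $r$ and $r/S$ lie in the span of the $h_j$.

**Stability of the small matrices.** If $\mathbf W\succ0$ and $\mathbf T\succeq0$ is diagonal, then
$$\|(\mathbf W+\mathbf T)^{-1}\|\le\|\mathbf W^{-1}\|,\qquad\|(\mathbf W+\mathbf T)^{-1}\mathbf T^{1/2}\|^2\le\|\mathbf W^{-1}\|.\tag{A4}$$
So an additive perturbation $O(\delta)$ of $\mathbf W$, or a relative perturbation $O(\delta)$ of the entries of $\mathbf T$, changes $(\mathbf W+\mathbf T)^{-1}$ by $O(\delta)$, uniformly in $\mathbf T$.

### B. Fluctuations of the posterior

**Lemma 1.** If $\|F\|_H\le1$, then $|P_jF|_2^2\le f(1)(L^2/N)^j$ for all $j$. For fixed $j$ and $q$,
$$|P_{>j}F|_q\prec N^{-(j+1)/2},\qquad |F|_q\prec|F|_2+D^{-1}.$$

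*Proof.* Fix $y$ and a set $I$ with $|I|=j$. The coefficient of $\chi_I$ in $F$ has modulus at most $\sum_{J\supseteq I}|F_J|$. Its square is at most
$$\Big[\sum_{J\supseteq I}\hat p_J\binom{|J|}j\Big]\Big[\sum_{J\supseteq I}\frac{F_J^2}{\hat p_J\binom{|J|}j}\Big].$$
The first factor equals $\sum_np_n\binom nj^2/\binom Nj\le f(1)(L^2/N)^j$. The second, summed over $I$, is at most $1$. This proves the first claim. The second follows from hypercontractivity and a geometric series. For the third, split $F$ at degree $2k$. ∎

Let $\Pi_\theta=\sum_j\theta^jP_j$. Its kernel is $(1+yy')\prod_i(1+\theta\chi_i\chi_i')$.

**Lemma 2.** Consider training sets of size $D'$ with $|D'-D|\le2$. Outside an event of negligible probability,
$$\|\Gamma\|_{\rm op}\prec D^{-1},\qquad |MF|_2\prec D^{-1/2}\|F\|_H\quad\text{for all }F\in H.$$
For fixed $q$, the posterior covariances of any $q$ training sets outside this event satisfy
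$$0\preceq\Gamma_1\circ\dots\circ\Gamma_q\preceq C_\epsilon N^\epsilon D^{-q/2}\,\Pi_{(q+1)/\sqrt N}.\tag{B1}$$

*Proof.* We use the matrix Chernoff bound [17]. It states that if independent $d\times d$ matrices $0\preceq X_\mu\preceq R$ satisfy $\sum\mathbb EX_\mu=1$, then $\sum X_\mu\succeq\frac12$ except with probability at most $d\,e^{-1/(8R)}$.

Take $\Lambda=\ln^4N$, $Q=(D'\Sigma+\Lambda)^{-1/2}$ and
$$X_\mu=Q\big(\phi(\omega_\mu)\otimes\phi(\omega_\mu)+\Lambda/D'\big)Q.$$
Here $R\le C/\Lambda$ and $d\le(N+1)^L$, so the failure probability is negligible. On the good event, $D'\Sigma\preceq\Lambda M^{-1}$. Since $\|\Gamma\|_{\rm op}=\|M^{1/2}\Sigma M^{1/2}\|$ and $|MF|_2^2=\langle F,M\Sigma MF\rangle_H$, the first two claims follow.

We also have $\Gamma\preceq\mathcal K$, and $P_j\mathcal KP_j\preceq f(1)(L^2/N)^jP_j$ by Lemma 1. As $\Gamma$ involves only degrees $j\le L$, the Cauchy–Schwarz inequality gives
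$$\Gamma\preceq(L+1)\sum_j\min\Big\{\frac\Lambda{D'},\,f(1)\Big(\frac{L^2}N\Big)^j\Big\}P_j\preceq C_\epsilon N^\epsilon D^{-1/2}\,\Pi_{1/\sqrt N}.$$
In the last step, for $j\le2k$ we bound the minimum by the geometric mean. For $j>2k$ we use $(L^2/N)^j\le N^{-3j/4}\le D^{-1/2}N^{-j/2}$.

Let $\theta=N^{-1/2}$. In the basis $(1,\chi)$, the one-pixel kernel $(1+\theta\chi\chi')^q$ has matrix
$$\mathrm{diag}(1,q\theta)+O(\theta^2)\preceq(1+C/N)\,\mathrm{diag}\big(1,(q+1)\theta\big).$$
Taking tensor powers and using $(1+yy')^q=2^{q-1}(1+yy')$ gives $\Pi_\theta^{\circ q}\preceq C\,\Pi_{(q+1)\theta}$. By the Schur product theorem, pointwise products preserve the order of positive semidefinite kernels. This proves (B1). ∎

All posterior quantities are polynomially bounded, so the exceptional event contributes negligibly to the expectations below.

**Lemma 3.** For training sets of size $D-1$ or $D$, and fixed $q$,
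$$\|\Gamma\|_q+\|r\|_q+\|S-\mathbb ES\|_q\prec D^{-1/2},\qquad\|\Gamma(r/S)\|_2\prec D^{-3/2},$$
$$\mathrm{Var}\langle1,r\rangle+\mathrm{Var}\langle y,r\rangle\prec D^{-2}.$$
In $\|\Gamma\|_q$ the two arguments are independent test points, and $\Gamma(r/S)$ is the operator $\Gamma$ applied to $r/S$.

*Proof.* For even $q$, apply (B1) to $\langle1,\Gamma^{\circ q}1\rangle$. This bounds $\|\Gamma\|_q$.

To bound $r$, choose $2k+1$ odd exponents $n$ with $f_n>0$. By the Vandermonde determinant, there is a fixed polynomial $g=\sum g_nt^n$ with these exponents such that $g(m)=1$ and $g^{(j)}(m)=0$ for $1\le j\le2k$. The function
$$G=\sum_ng_n\binom Nn^{-1}\sum_{|J|=n}z_J$$
satisfies $\tilde G=g$ and $\|G\|_H^2=\sum g_n^2/p_n\le C$. By (A1), $\zeta:=1-G=-P_{>2k}G$. Hence $|\zeta|_q\prec D^{-1}$ by Lemma 1.

The ridge fit is linear in the labels, and the fit of $G$ is $(1-M)G$. Thus $r=MG+\zeta-\hat\zeta$, where $\hat\zeta$ is the fit of $\zeta$. Comparing $\hat\zeta$ with zero in the ridge objective gives
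$$\sup|\hat\zeta|^2\le f(1)\lambda^{-1}\sum_\mu\zeta(\omega_\mu)^2,$$
so $\|\hat\zeta\|_q\prec D^{-1/2}$. Lemmas 1 and 2 give $\|MG\|_q\prec D^{-1/2}$. This bounds $r$, and the bound on $\Gamma(r/S)$ follows from Lemma 2. These arguments also apply with $D-2$ samples.

For the remaining bounds, let $X$ be a symmetric statistic of the training set. Burkholder's inequality [18] and Minkowski's inequality give, for $q\ge2$,
$$\|X-\mathbb EX\|_q\le C_q\sqrt D\,\|X-X^{(1)}\|_q .$$
For $X=S$, equation (A2) bounds the right side by $C\sqrt D\,\|\Gamma^{(1)}\|_{2q}^2\prec D^{-1/2}$.

For $X=\langle\psi,r\rangle$ with $\psi\in\{1,y\}$, the increment is $-(\Gamma^{(1)}\psi)\,r^{(1)}/S^{(1)}$ evaluated at $\omega_1$. The function $\Gamma^{(1)}\psi$ has bounded $H$-norm, and its $L^2$-norm is $\prec D^{-1}$. By Lemma 1 so is its $L^4$-norm. The increment therefore has $L^2$-norm $\prec D^{-3/2}$, which gives the variance bound. ∎

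### C. The averaged predictive variance

For $D$ samples, put $s=\mathbb ES$ and $s_0=\langle1,s\rangle$. Define $M_\xi=(1+D\Sigma/\xi)^{-1}$. We use Markov's inequality: a polynomial of degree $d$ bounded by $1$ on $[-1,1]$ has derivative bounded by $d^2$ there.

**Lemma 4.** We have $|P_{>k}s|_2\prec N^{-(k+1)/2}$ and $\|\mathbb EM-M_{s_0}\|_{\rm op}\prec N^{-1/4}$. For $D-1$ or $D$ samples and fixed $q$,
$$|s-s_0|_q+\|S-s_0\|_q\prec N^{-1/4}.$$

*Proof.* The function $\tilde s(t)=\lambda+\operatorname{Tr}\Sigma_t\mathbb EM$ is a polynomial of degree at most $2L$, bounded by $a$ on $[-1,1]$. Markov's inequality and (A1) give $|P_js|_2\le a(32L^4/N)^{j/2}$. Summing over $j$, with hypercontractivity, bounds $P_{>k}s$ and $s-s_0$. Lemma 3 then bounds $S-s_0$ for $D$ samples. By (A2), removing one sample changes $S$ by $O_\prec(1/D)$ in $L^q$.

For the resolvent we use the standard leave-one-out argument [19]. Let primes denote omission of the last sample, and put $\phi=\phi(\omega_D)$. By (A2), $M\phi/\lambda=M'\phi/S'(\omega_D)$. The resolvent identity and exchangeability give
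$$\mathbb EM-M_{s_0}=\mathbb E[M-M']\,\frac{D\Sigma}{s_0}M_{s_0}+D\,\mathbb E\Big[\Big(\frac1{s_0}-\frac1{S'(\omega_D)}\Big)M'\phi\otimes M_{s_0}\phi\Big].$$
The first term has norm $\prec1/D$, because $0\preceq\mathbb E[M'-M]\preceq\lambda^{-1}\mathbb E[M'\Sigma M']$ and $\|D\Sigma M_{s_0}/s_0\|\le1$. Between unit vectors $F_1,F_2\in H$, the second term is at most
$$CD\,\|S'-s_0\|_2\,\|M'F_1\|_4\,|M_{s_0}F_2|_4\prec N^{-1/4}.$$
Here we used Lemmas 1 and 2 and the bound $|M_{s_0}F_2|_2^2\le s_0/D$. ∎

**Lemma 5.** Let $\xi$ lie in a fixed compact subset of $(0,\infty)$, and put $\tau_\xi=\xi/(\alpha(1-u)^k)$. Uniformly for $|t|\le1$,
$$\lambda+\operatorname{Tr}\Sigma_tM_\xi=V(t;\tau_\xi)+O_\prec(N^{-1/2}).\tag{C1}$$
If in addition
$$\xi=\lambda+\operatorname{Tr}\Sigma M_\xi+O_\prec(N^{-1/4}),\tag{C2}$$
then $\ln(\tau_\xi/\tau)\prec N^{-1/4}$, where $\tau$ solves (4).

*Proof.* Define $\Sigma^\circ$ on $H$ by the quadratic form $|P_{\le k}F|_2^2$, and put $M^\circ=(1+D\Sigma^\circ/\xi)^{-1}$. Lemma 1 gives
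$$\|M_\xi-M^\circ\|\prec DN^{-k-1}\le N^{-1/2}.$$
Since $\operatorname{Tr}\Sigma_t=f(1)$, it suffices to compute $\operatorname{Tr}\Sigma_t(1-M^\circ)$. The operators are block diagonal for the splitting of $H$ into odd and even $|J|$. Fix one block and drop the factor $y$.

Let $\mathcal W_\ell$ be the space of functions that are antisymmetric under each swap $z_{2i-1}\leftrightarrow z_{2i}$ with $i\le\ell$, and symmetric in the other $N'=N-2\ell$ pixels. An operator $X$ that commutes with pixel permutations preserves $\mathcal W_\ell$, and
$$\operatorname{Tr}X=\sum_{\ell\le N/2}d_\ell\operatorname{Tr}X|_{\mathcal W_\ell},\qquad d_\ell=\binom N\ell-\binom N{\ell-1}.$$
This is Schur–Weyl duality for $N$ spins [20]. Such operators are linear combinations of tensor powers $U^{\otimes N}$ of $2\times2$ matrices, which act on $\mathcal W_\ell$ as $(\det U)^\ell\,\mathrm{Sym}^{N'}U$. We apply the formula to operators on our block, extended by zero to the remaining monomials.

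For $\ell>k$, the operator $\Sigma^\circ$ vanishes on $\mathcal W_\ell$, and so does $1-M^\circ$. For $\ell\le k$, parametrize $\mathcal W_\ell$ by polynomials $g=\sum g_nt^n$ through
$$F=N^{-\ell/2}\prod_{i\le\ell}\frac{z_{2i-1}-z_{2i}}{\sqrt2}\;\sum_ng_n\binom{N'}n^{-1}\sum_{|J|=n}z_J,$$
where $J$ ranges over subsets of the last $N'$ pixels. Then $\|F\|_H^2=\sum g_n^2/\kappa_n$, with
$$\kappa_n=N^\ell\binom{N'}n\binom N{n+\ell}^{-1}p_{n+\ell}=\frac{(n+\ell)!}{n!}\,p_{n+\ell}\,\big(1+O(L/N)\big)$$
for $n+\ell$ of the chosen parity, and $\kappa_n=0$ otherwise. The polynomials $g$ thus have reproducing kernel $\kappa(tt')=\sum\kappa_n(tt')^n$. On $[-1,1]$, $\kappa$ equals $f_\pm^{(\ell)}+O_\prec(1/N)$, together with any fixed number of derivatives.

Applying (A1) to the last $N'$ pixels at mean $t$ gives
$$E_tF^2=N^{-\ell}\sum_j\frac{(1-t^2)^{\ell+j}}{j!^2\binom{N'}j}\,g^{(j)}(t)^2 .\tag{C3}$$
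At $t=m$, the $j$-th term is $|P_{\ell+j}F|_2^2$. The functional $g\mapsto g^{(j)}(t)$ has squared norm at most $L^{2j}\kappa(1)$. The terms $j\ge1$ of (C3) therefore contribute $O_\prec(N^{-\ell-1})$ to the trace.

By (C3), $D\Sigma^\circ/\xi$ has the quadratic form $\sum_{j\le k-\ell}g^{(j)}(m)^2/T_j$, where
$$T_j=\frac{\xi\,j!\,N^{\ell+j}}{D(1-u)^{\ell+j}}\big(1+O(1/N)\big).\tag{C4}$$
Thus $T_j=O(N^{-1/2})$ for $j<k-\ell$, and $T_{k-\ell}=\tau_\xi(k-\ell)!\,(1+O(1/N))$. Woodbury's identity and (A4) evaluate the contribution of the term $j=0$ of (C3) as
$$N^{-\ell}(1-t^2)^\ell\Big[\mathbf b_\ell^\pm(t)^\top\mathbf A_\ell^\pm(\tau_\xi)^{-1}\mathbf b_\ell^\pm(t)+O_\prec(N^{-1/2})\Big].$$
Since $d_\ell N^{-\ell}=1/\ell!+O(1/N)$, this proves (C1).

Under (C2), we get $V(m;\tau_\xi)/\tau_\xi=\alpha(1-u)^k\big(1+O_\prec(N^{-1/4})\big)$. By (3), the derivative of $\ln(V(m;\tau)/\tau)$ with respect to $\ln\tau$ is at most $-\lambda_k/a$. Comparing with (4) proves the last claim. ∎

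By Lemma 4, $\tilde s(t)=\lambda+\operatorname{Tr}\Sigma_tM_{s_0}+O_\prec(N^{-1/4})$. At $t=m$ this says that $\xi=s_0$ satisfies (C2). Lemma 5 and (A4) now give $\tilde s-V(\cdot\,;\tau)\prec N^{-1/4}$ on $[-1,1]$, which is the variance statement of Theorem 1.

For the truncated $f$, this difference is a polynomial of degree at most $2L$. Markov's inequality therefore yields
$$\tilde s^{(j)}(m)=\partial_t^jV(m;\tau)+O_\prec(N^{-1/4}),\qquad j\le k.\tag{C5}$$

### D. The equation for the mean

For $D$ samples, define $w=\mathbb E[r/S]$ and $c=\mathbb E[(S-s)r/S]$. Then $\mathbb Er=sw+c$, and Lemma 3 gives
$$|w|_4\prec D^{-1/2},\qquad |c|_2\prec D^{-1}.$$
Computing the mean residual for $D+1$ samples once from (A3) and once from (A2) gives the exact identity
$$1=(D+1)\mathcal Kw+sw+c-\mathbb E\,\Gamma(r/S).$$
It implies $|\mathcal Kw|_2\prec1/D$. By Lemmas 3 and 4, it follows that
$$|1-D\mathcal Kw-\xi w|_2\prec N^{-1/4}D^{-1/2}\tag{D1}$$
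with $\xi=s_0$.

**Lemma 6.** Let $\xi$ be as in Lemma 5 and satisfy (C2). Let $w$ be any function in the span of the $h_j$ that satisfies (D1) and $|w|_2\prec D^{-1/2}$. Then, for $j\le k$,
$$\gamma_j:=D\rho_j\langle h_j,w\rangle=\beta_j+O_\prec(N^{-1/4}).$$

*Proof.* Averaging $K$ with pixel means $t$ and $t'$ gives $\sum_{n\text{ odd}}p_n(tt')^n$. By (A1), for $i,j\le k$,
$$\langle h_i,\mathcal Kh_j\rangle=\rho_i\rho_j\mathbf W'_{ij},\qquad\mathbf W'=\mathbf W_0^-+O_\prec(1/N).$$
In particular $\|\mathcal Kh_i\|_H=\langle h_i,\mathcal Kh_i\rangle^{1/2}\le C\rho_i$. Lemma 1 then gives
$$D\rho_i^{-1}\big|\langle\mathcal Kh_i,P_{>k}w\rangle\big|\prec D^{1/2}N^{-(k+1)/2}\le N^{-1/4}.$$
Project (D1) onto $h_i$ and divide by $\rho_i$. With $\mathbf T=\mathrm{diag}\big(\xi/(D\rho_i^2)\big)$, the result is
$$(\mathbf W'+\mathbf T)\boldsymbol\gamma=\mathbf e_0+O_\prec(N^{-1/4})+\mathbf T^{1/2}O_\prec(N^{-1/4}).$$
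The entries of $\mathbf T$ are given by (C4) with $\ell=0$. The claim follows from (A4) and Lemma 5. ∎

By (A1) and Lemma 4,
$$D\langle s,w\rangle=\sum_{j\le k}\gamma_j\,\tilde s^{(j)}(m)+D\langle P_{>k}s,w\rangle,\qquad D\langle P_{>k}s,w\rangle\prec N^{-1/4}.$$
Lemma 6 and (C5) therefore give
$$D\Delta_D=\Psi_k(\alpha)+D\langle1,c\rangle+O_\prec(N^{-1/4}).\tag{D2}$$
Since $\Psi_k$ is bounded and $|c|_2\prec1/D$, this already shows $\Delta_D\prec1/D$.

### E. Decorrelation of variance and residual

It remains to prove that $\langle1,c\rangle\prec N^{-1/4}/D$.

First, (A2) and Lemma 3 give $\Delta_{D-1}=\Delta_D+O_\prec(D^{-3/2})$, so $\Delta_{D-1}\prec1/D$. By symmetry $\mathbb E\langle y,r\rangle=0$. The variance bound of Lemma 3 therefore gives, for $D-1$ samples,
$$\|P_0r\|_2\prec D^{-1}.\tag{E1}$$

Next, replacing $1/S$ by $1/s_0$ in $\langle1,c\rangle$ costs at most
$$C\,\|S-s\|_4\,\|r\|_4\,\|S-s_0\|_2\prec N^{-1/4}/D.$$
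It thus suffices to bound $\mathbb E\langle S-s,r\rangle$.

Let $\mathbb E_\mu$ condition on the first $\mu$ samples, and put $\delta_\mu=\mathbb E_\mu-\mathbb E_{\mu-1}$. Martingale differences are orthogonal, and $\delta_\mu$ annihilates anything that does not depend on sample $\mu$. Hence
$$\mathbb E\langle S-s,r\rangle=\sum_{\mu=1}^D\mathbb E\big\langle\delta_\mu(S-S^{(\mu)}),\,\delta_\mu(r-r^{(\mu)})\big\rangle .$$

Fix $\mu$. Take two training sets of size $D-1$ that share their first $\mu-1$ samples and are otherwise independent. Denote their posterior quantities by $(\Gamma,S,r)$ and $(\Gamma',S')$. For any $X$ and $Y$,
$$\mathbb E[\delta_\mu X\,\delta_\mu Y]=\mathbb E[\mathbb E_\mu X\,\mathbb E_\mu Y]-\mathbb E[\mathbb E_{\mu-1}X\,\mathbb E_{\mu-1}Y].$$
Together with (A2), this shows that the $\mu$-th summand equals
$$\mathbb E\Big\langle1,\,B\Big(\frac r{S'S}\Big)\Big\rangle-\mathbb E\Big\langle(\Gamma'\circ\Gamma')\Big(\frac1{S'}\Big),\,\Gamma\Big(\frac rS\Big)\Big\rangle,\qquad B=\Gamma'\circ\Gamma'\circ\Gamma .$$

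The second term is at most $C\|\Gamma'\|_4^2\,\|\Gamma(r/S)\|_2\prec D^{-5/2}\le D^{-2}N^{-1/4}$. In the first term, replacing $1/(S'S)$ by $1/s_0^2$ costs $O_\prec(D^{-2}N^{-1/4})$, by Hölder's inequality and Lemmas 3 and 4.

Finally, apply (B1) with $q=3$. Outside an event of negligible probability,
$$|\langle1,Br\rangle|\le\langle1,B1\rangle^{1/2}\langle r,Br\rangle^{1/2}\prec D^{-3/2}\big(|P_0r|_2+N^{-1/4}|r|_2\big).$$
By (E1) and Lemma 3, the expectation of the right side is $\prec D^{-2}N^{-1/4}$.

All these bounds are uniform in $\mu$. Summing over $\mu$ gives $\langle1,c\rangle\prec N^{-1/4}/D$. Together with (D2), this completes the proof of Theorem 1. ∎

### F. Proofs of the propositions

**Proposition 2.** After removing the labels, write the regularized kernel matrix as
$$\mathbf Q=(a-b)I+b\mathbf 1\mathbf 1^\top+\mathbf E .$$
The matrix $\mathbf E$ has zero diagonal and off-diagonal entries $E_{\mu\nu}=f(z_\mu\cdot z_\nu/N)-b$. Taylor's theorem at $u$ and Hoeffding's inequality give $|\mathbb EE_{\mu\nu}|+\mathbb EE_{\mu\nu}^2\le C/N$.

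Put $\mathbf w=\mathbf 1/(a-b+bD)$. Let $e_\mu$ be the average of $f(z_\mu\cdot z_*/N)-b$ over the test point. Using $\mathbf Q^{-1}\mathbf 1=\mathbf w-\mathbf Q^{-1}\mathbf E\mathbf w$ twice, we find that the test-averaged fit is
$$(b\mathbf 1+\mathbf e)^\top\mathbf Q^{-1}\mathbf 1=b\mathbf 1^\top\mathbf w+\mathbf e^\top\mathbf w-b\,\mathbf w^\top\mathbf E\mathbf w+(b\mathbf E\mathbf w-\mathbf e)^\top\mathbf Q^{-1}\mathbf E\mathbf w .$$
The first term is $bD/(a-b+bD)$, and the next two have mean $O(1/N)$.

For the last term, $\mathbb E|\mathbf E\mathbf w|^2\le CD/N$, while
$$(b\mathbf E\mathbf w-\mathbf e)_\mu=\frac{b\sum_{\nu\ne\mu}(E_{\mu\nu}-e_\mu)-a\,e_\mu}{a-b+bD}.$$
Given $z_\mu$, the summands are independent and centered. Hence $\mathbb E|b\mathbf E\mathbf w-\mathbf e|^2\le C/N$. The Cauchy–Schwarz inequality and $\|\mathbf Q^{-1}\|\le1/\lambda$ finish the proof. ∎

**Proposition 3.** The input space is finite and every point has positive probability. By the law of large numbers, $\hat y$ converges to the $L^2$ projection of $\mathbb E[y|x]$ onto the reproducing kernel Hilbert space of $f(x\cdot x'/N)$.

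The convergence also holds in mean. Indeed, $\sum_\mu\hat y(x_\mu)^2\le D$, so $\hat y$ is bounded when every empirical frequency is at least half its expectation. The complementary event is exponentially unlikely in $D$, and $|\hat y|\le C\sqrt D$ always.

If $f_n>0$ for some odd $n\ge N$, the expansion in Appendix A gives positive weight to every odd monomial. The space then contains the odd function
$$\mathbb E[y|x]=\tanh\Big(\operatorname{artanh}(m)\sum_ix_i\Big),$$
which gives the stated limit. The bound follows from $1-\tanh t\le e^{-t}$ and $\mathbb Ee^{-\operatorname{artanh}(m)z_i}=\sqrt{1-u}$.

For linear $f$, the projection is $m\sum_ix_i/(1-u+Nu)$, and its correlation with $y$ is $Nu/(1-u+Nu)$. ∎

**Proposition 4.** Multiplication by $y$ is unitary. It turns the network kernel into $K$ and the target into $1$. The equation for $\xi$ can be written as
$$\xi=a-\operatorname{Tr}\big[D\mathcal K^2(\xi+D\mathcal K)^{-1}\big],$$
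and $\xi\in[\lambda,a]$. Truncation changes $\mathcal K$ negligibly in Hilbert–Schmidt norm. It therefore changes this trace negligibly (by the Hoffman–Wielandt inequality), and likewise $\Delta_D^{\rm sp}$ at fixed $\xi$. Thus $\xi$ satisfies (C2) for the truncated kernel.

Let $w=(\xi+D\mathcal K)^{-1}1$, which satisfies (D1) with zero error. Write $1=G+\zeta$ as in Lemma 3. Since $G=\mathcal K^{1/2}\psi$ with $|\psi|_2=\|G\|_H\le C$, we get $|w|_2\prec D^{-1/2}$. Lemmas 5 and 6 now give
$$D\Delta_D^{\rm sp}=\xi\,D\langle1,w\rangle=\beta_0V(m;\tau)+O_\prec(N^{-1/4}).\qquad∎$$
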